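\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Proving the Convergence Rates of ACVI\\ via a Single Telescoping Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the rates that Yang, Jordan and
Chavdarova obtained for ACVI, their first-order interior-point method for
constrained variational inequalities. One inequality is applied over three
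windows: the whole run, one inner loop, and the last step. The proof needs no
central path, no KKT point and no limit in the barrier weight. It handles
\textit{(i)} star-$\xi$-monotone operators and \textit{(ii)} monotone operators
with a sharp solution together, the latter being the case $\xi=1$. After $K$
inner steps, the distance to the solution is $\cO(K^{-1/(2\xi)})$ for the last
iterate and $\cO(K^{-1/\xi})$ for the average. Several original hypotheses turn
out to be unnecessary, and the smallness condition on the barrier weight becomes
explicit.
\end{abstract}

\section{Introduction}

Given a compact convex set $\cC\subset\R^n$ and a continuous operator $F$, the
\emph{constrained variational inequality} asks one to
\begin{equation}\label{eq:cvi}\tag{cVI}
\text{find } x^\star\in\cC \quad\text{such that}\quad
\ip{F(x^\star)}{u-x^\star}\ge 0\quad\text{for all } u\in\cC .
\end{equation}
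The ACVI method of \citet{yang} solves \eqref{eq:cvi} when $\cC$ is described by
convex inequalities and linear equalities. It replaces the inequalities by a
logarithmic barrier, takes $K$ steps modeled on the alternating direction method
of multipliers (ADMM), lowers the barrier weight, and repeats. The main result
of that paper, its Theorems 2 and 3, gives last- and average-iterate rates for
two classes of operators.

The original proof first obtains a central path from a homeomorphism theorem
\citep[Cor.~11.4.24]{fp}. It then compares the iterates with a primal--dual
point on that path, and finally lets the barrier weight tend to zero. This takes
a proposition, seven lemmas and four intermediate theorems, followed by a
separate argument for each class. Yet the algorithm never computes a point of
the central path, which suggests a question:
\begin{center}
\emph{Can the rates be proved by comparing the iterates
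\textbf{with feasible points alone}?}
\end{center}

They can. Against any feasible point, a barrier of weight $\mu$ for $m$
constraints costs at most $m\mu$ per step. Two choices of that point then do the
rest. The feasible point nearest to the running average shows that the iterates
are bounded. The point halfway from the nearest feasible point to $x^\star$
turns a gap bound into a distance bound.

This note contributes the following.
\begin{itemize}
\item \emph{A short proof of both theorems.} It consists of
\S\,\ref{sec:deriving} and App.~\ref{app:proofs}, and uses only elementary
convexity and the Cauchy--Schwarz inequality.
\item \emph{Fewer hypotheses.} Besides monotonicity, we need one growth
condition, and only on $\cC$. The strictness hypothesis and the extra hypotheses
for the average iterate are dropped; see Remark~\ref{rmk:recover}.
\item \emph{An explicit barrier weight.} An initial weight of at most $\beta/K$
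suffices, where $\beta$ is the ADMM penalty. Arbitrary initial weights are
treated in App.~\ref{app:free}.
\end{itemize}

\section{Related Work}

\noindent\textbf{Analyses of ACVI.}
After \citet{yang}, the closest work is \citet[Thm.~3.1]{chav}. They prove an
$\cO(1/\sqrt K)$ bound on the last-iterate gap and infeasibility for monotone
operators that need not be Lipschitz. Their theorem keeps the strictness
hypothesis and an unspecified small barrier weight, and their argument is
organized around a KKT point. We recover it in Theorem~\ref{thm:monotone}. For
the combination of barriers with ADMM in linear and conic programming, see
\citet{lin} and \citet{pereira}.

\medskip\noindent\textbf{Rates for ADMM.}
At a fixed barrier weight, ACVI is a form of Douglas--Rachford splitting
\citep{lions,eckstein}. Our one-step identity is the usual expansion behind the
ergodic rate of ADMM \citep{he12}; \citet{lu} give a particularly short version.
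Obtaining a last-iterate rate from a nonincreasing, square-summable residual
follows \citet{he15} and \citet{davis}, who get the summability by comparison
with a primal--dual solution or a fixed point.

\medskip\noindent\textbf{Barriers and error bounds.}
The bound $m\mu$ is the classical duality gap of the logarithmic barrier
\citep[\S\,11.2]{boyd}. Lemma~\ref{lm:feas} is a version of the Slater error
bound of \citet{robinson}. Lemma~\ref{lm:mid} quantifies the segment argument of
\citet{minty}; for related error bounds at sharp solutions, see
\citet{marcotte}. Testing at the nearest feasible point to bound a dual gap from
below appears, for example, in \citet{samadi}. Definition~\ref{def:eps} is a
variant of a standard accuracy measure \citep[e.g.,][]{wu}. We claim none of
these ingredients as new, and we prove each one that we use. Our contribution is
to combine them so that the barrier subproblem never needs to have a solution.

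\section{Preliminaries}

\noindent\textbf{Notation.}
The setting is that of \citet{yang}. Let
$\varphi_1,\dots,\varphi_m\in C^1(\R^n)$ be convex, and put
\[
\cC_\le=\{x:\varphi_i(x)\le0\ \forall i\},\qquad
\cC_{=}=\{x:Cx=d\},\qquad \cC=\cC_\le\cap\cC_{=}.
\]
The set $\cC$ is compact, and some $x^\circ\in\cC$ satisfies all inequalities
strictly. Fix $\rho>0$ such that $\cC_\le$ contains the closed ball of radius
$\rho$ about $x^\circ$. Throughout, $F$ is continuous and \emph{monotone on
$\cC_{=}$}, that is, $\ip{F(x)-F(x')}{x-x'}\ge0$ for $x,x'\in\cC_{=}$. We write
\[
D=\operatorname{diam}\cC,\qquad \kappa=D/\rho,\qquad
M=\max_{u\in\cC}\norm{F(u)},\qquad B(y)=-\sum_{i=1}^m\log(-\varphi_i(y)),
\]
with $B(y)=+\infty$ unless all $\varphi_i(y)<0$.

\begin{definition}[gap function and $\varepsilon$-solution]\label{def:eps}
The gap of $w\in\cC_{=}$ is $\cG(w,\cC)=\max_{u\in\cC}\ip{F(w)}{w-u}$. We call
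$w$ an \emph{$\varepsilon$-solution} if $\dist(w,\cC)\le\varepsilon$ and
$\ip{F(u)}{w-u}\le\varepsilon$ for all $u\in\cC$.
\end{definition}

\begin{asmp}[growth]\label{asm:growth}
There are a solution $x^\star$ of \eqref{eq:cvi} and constants $c>0$, $\xi\ge1$
such that $\ip{F(u)}{u-x^\star}\ge c\norm{u-x^\star}^\xi$ for all $u\in\cC$.
\end{asmp}

\subsection{The ACVI iteration}

Fix $\beta,\mu_{-1}>0$, $\delta\in(0,1)$, $K\ge1$ and any
$y_0,\lambda_0\in\R^n$. We number the steps consecutively across loops. Inner
loop $t\ge0$ consists of the steps $tK<k\le(t+1)K$, and each of them uses the
barrier weight $\nu_k=\mu_t:=\delta^{t+1}\mu_{-1}$. With $\Pi_{=}$ the
orthogonal projection onto $\cC_{=}$, step $k$ is
\begin{align}
x_k&=\Pi_{=}\big(y_{k-1}-\tfrac1\beta(F(x_k)+\lambda_{k-1})\big),
\label{eq:x}\tag{X}\\
y_k&=\argmin_y\ \nu_kB(y)+\tfrac\beta2\norm{y-x_k-\tfrac1\beta\lambda_{k-1}}^2,
\label{eq:y}\tag{Y}\\
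\lambda_k&=\lambda_{k-1}+\beta(x_k-y_k).\label{eq:l}\tag{$\lambda$}
\end{align}
This is Algorithm 1 of \citet{yang}, where $\Pi_{=}(v)$ is written $P_cv+d_c$.
Our proofs apply to any sequence satisfying these relations. The last and the
average iterate of loop $t$ are
\[
x^{(t)}_K=x_{(t+1)K},\qquad \hat x^{(t)}_K=\frac1K\sum_{k=1}^Kx_{tK+k},
\]
and likewise $y^{(t)}_K=y_{(t+1)K}$.

Unless stated otherwise, the constants in $\cO(\cdot)$ depend only on
$\cC,\rho,m,M,\beta,\delta,y_0,\lambda_0$ and, under
Assumption~\ref{asm:growth}, on $c$ and $\xi$. They do not depend on $K$, $t$,
$\mu_{-1}$ or a Lipschitz constant of $F$.

\section{ACVI: Analysis without the Central Path}

\subsection{Deriving the one-step inequality}\label{sec:deriving}

Dividing $F$, $\lambda_k$ and $\nu_k$ by $\beta$ leaves $x_k$ and $y_k$
unchanged, so \emph{we take $\beta=1$ in all proofs}. Define
\[
a_k=y_k-y_{k-1},\qquad b_k=\lambda_k-\lambda_{k-1}=x_k-y_k,\qquad
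q_k=a_k+b_k=x_k-y_{k-1}.
\]
Relation \eqref{eq:x} says that $x_k\in\cC_{=}$ and that
\begin{equation}\label{eq:op}\tag{OP}
\ip{F(x_k)}{v}=-\ip{\lambda_{k-1}+q_k}{v}=-\ip{\lambda_k+a_k}{v}
\qquad\text{for all } v\in\ker C .
\end{equation}
Relations \eqref{eq:y} and \eqref{eq:l} say that all $\varphi_i(y_k)<0$ and that
$\lambda_k=\nu_k\nabla B(y_k)$, for $k\ge1$. If $u\in\cC_\le$, convexity gives
$\ip{\nabla\varphi_i(y_k)}{u-y_k}\le\varphi_i(u)-\varphi_i(y_k)\le-\varphi_i(y_k)$.
Hence
\begin{equation}\label{eq:bar}\tag{BAR}
\ip{\lambda_k}{u-y_k}
=\nu_k\sum_{i=1}^m\frac{\ip{\nabla\varphi_i(y_k)}{u-y_k}}{-\varphi_i(y_k)}
\le m\nu_k\qquad\text{for all } u\in\cC_\le .
\end{equation}
Let $E_k(u)=\frac12\norm{y_k-u}^2+\frac12\norm{\lambda_k}^2$. For $u\in\cC_{=}$,
we expand the squares and then use \eqref{eq:op} with $v=x_k-u=(y_k-u)+b_k$:
\begin{equation}\label{eq:id}\tag{ID}
\begin{aligned}
E_{k-1}(u)-E_k(u)-\tfrac12\norm{q_k}^2
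&=-\ip{a_k}{y_k-u}-\ip{\lambda_k}{b_k}-\ip{a_k}{b_k}\\
&=\ip{F(x_k)}{x_k-u}+\ip{\lambda_k}{y_k-u}.
\end{aligned}
\end{equation}
Together with \eqref{eq:bar}, this gives, for every $k\ge1$ and $u\in\cC$,
\begin{equation}\label{eq:step}\tag{STEP}
\boxed{\ \ip{F(x_k)}{x_k-u}+\tfrac12\norm{q_k}^2\le E_{k-1}(u)-E_k(u)+m\nu_k.\ }
\end{equation}
The definition of $E_k$ does not involve the barrier weight, so \eqref{eq:step}
telescopes across inner loops as well as within them.

\subsection{Convergence Analysis}

Two facts about the problem are needed, neither of which involves the algorithm.
All proofs are in App.~\ref{app:proofs}.

\begin{lm}[Distance to $\cC$]\label{lm:feas}
If $x\in\cC_{=}$ and $y\in\cC_\le$, then $\dist(x,\cC)\le\kappa\norm{x-y}$.
\end{lm}

\begin{lm}[Distance to $x^\star$]\label{lm:mid}
Under Assumption~\ref{asm:growth}, every $\varepsilon$-solution $w$ satisfies
$\norm{w-x^\star}\le\varepsilon+2\big((1+M)\varepsilon/c\big)^{1/\xi}$.
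\end{lm}

\begin{thm}[Last and average iterate for a monotone operator]\label{thm:monotone}
Let $\mu_{-1}\le\beta/K$. For every $t\ge0$:
\begin{enumerate}
\item $x_K^{(t)}$ is an $\cO(1/\sqrt K)$-solution, and both
$\cG(x_K^{(t)},\cC)$ and $\norm{x_K^{(t)}-y_K^{(t)}}$ are at most
$\cO(1/\sqrt K)$.
\item $\hat x_K^{(t)}$ is an $\cO(1/K)$-solution.
\end{enumerate}
\end{thm}

\begin{thm}[Last and average iterate under growth]\label{thm:main}
Let Assumption~\ref{asm:growth} hold and let $\mu_{-1}\le\beta/K$. For every
$t\ge0$:
\begin{enumerate}
\item $\norm{x_K^{(t)}-x^\star}\le\cO(K^{-1/(2\xi)})$.
\item $\norm{\hat x_K^{(t)}-x^\star}\le\cO(K^{-1/\xi})$.
\item $\cG(x_K^{(t)},\cC)\le\cO(K^{-1/2})$. If $F$ is $L$-Lipschitz on
$\cC_{=}$, then also $\cG(\hat x_K^{(t)},\cC)\le\cO(LK^{-1/\xi}+K^{-1})$.
\end{enumerate}
\end{thm}

\begin{rmk}[The original theorems follow]\label{rmk:recover}
\citet{yang} take $F$ monotone on $\cC_{=}$. They impose a further condition,
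relative to the solution $x^\star$ of \eqref{eq:cvi}, on one of the sets
\[
\hat\cC_r=\{x\in\cC_{=}:\varphi_i(x)\le r\ \forall i\},\qquad
\tilde\cC_s=\{x\in\cC_\le:\norm{Cx-d}\le s\}\qquad(r,s>0).
\]
Both sets contain $\cC$.
\begin{itemize}
\item Their Theorem 2 assumes star-$\xi$-monotonicity:
$\ip{F(u)-F(x^\star)}{u-x^\star}\ge c\norm{u-x^\star}^\xi$, with $\xi>1$. Adding
the inequality in \eqref{eq:cvi} gives Assumption~\ref{asm:growth}.
\item Their Theorem 3 assumes sharpness:
$\inf_{u\ne x^\star}\ip{F(u)}{u-x^\star}/\norm{u-x^\star}>0$. Restricted to
$\cC$, this is Assumption~\ref{asm:growth} with $\xi=1$.
\end{itemize}
Items 1--3 of Theorem~\ref{thm:main} therefore give items 1--3 of each theorem.
(The factor $L$ in their gap bounds abbreviates an affine function of $L$, as
their restatements show.) We do not use their hypothesis that $F$ be strictly
monotone or some $\varphi_i$ strictly convex. Nor do we use the additional
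hypothesis in item 2 of either theorem.
\end{rmk}

\begin{rmk}[The barrier weight]
The original statements ask for a sufficiently small $\mu_{-1}$. The threshold
has to depend on $K$, as in the formulation of \citet{chav};
App.~\ref{app:discussion} gives an example. For an arbitrary fixed $\mu_{-1}$,
the same rates hold after $\cO(\log K)$ outer iterations; see
App.~\ref{app:free}.
\end{rmk}

\section{Conclusion}

The rates of ACVI follow from \eqref{eq:step}, the monotonicity of the residual
$\norm{q_k}$, and two short geometric lemmas. The barrier enters only through
its convexity and the bound \eqref{eq:bar}, which is why its central path is not
needed. The two operator classes of \citet{yang} differ only in the exponent
used in the final step.

\begin{thebibliography}{99}

\bibitem[Baillon(1975)]{baillon}
J.-B. Baillon. Un th\'eor\`eme de type ergodique pour les contractions non
lin\'eaires dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris}, 280, 1975.

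\bibitem[Boyd and Vandenberghe(2004)]{boyd}
S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University
Press, 2004.

\bibitem[Chavdarova et~al.(2024)]{chav}
T. Chavdarova, T. Yang, M. Pagliardini, and M. I. Jordan. A primal-dual approach
to solving variational inequalities with general constraints. In \emph{ICLR},
2024. arXiv:2210.15659.

\bibitem[Davis and Yin(2016)]{davis}
D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In
\emph{Splitting Methods in Communication, Imaging, Science, and Engineering}.
Springer, 2016. arXiv:1406.4834.

\bibitem[Eckstein and Bertsekas(1992)]{eckstein}
J. Eckstein and D. P. Bertsekas. On the Douglas--Rachford splitting method and
the proximal point algorithm for maximal monotone operators. \emph{Math.
Program.}, 55:293--318, 1992.

\bibitem[Facchinei and Pang(2003)]{fp}
F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities
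and Complementarity Problems}. Springer, 2003.

\bibitem[He and Yuan(2012)]{he12}
B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford
alternating direction method. \emph{SIAM J. Numer. Anal.}, 50:700--709, 2012.

\bibitem[He and Yuan(2015)]{he15}
B. He and X. Yuan. On non-ergodic convergence rate of Douglas--Rachford
alternating direction method of multipliers. \emph{Numer. Math.}, 130:567--577,
2015.

\bibitem[Lin et~al.(2021)]{lin}
T. Lin, S. Ma, Y. Ye, and S. Zhang. An ADMM-based interior-point method for
large-scale linear programming. \emph{Optim. Methods Softw.}, 36:389--424, 2021.

\bibitem[Lions and Mercier(1979)]{lions}
P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear
operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem[Lu and Yang(2023)]{lu}
H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence
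rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

\bibitem[Marcotte and Zhu(1998)]{marcotte}
P. Marcotte and D. Zhu. Weak sharp solutions of variational inequalities.
\emph{SIAM J. Optim.}, 9:179--189, 1998.

\bibitem[Minty(1962)]{minty}
G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math.
J.}, 29:341--346, 1962.

\bibitem[Pereira and Goulart(2026)]{pereira}
G. B. Pereira and P. J. Goulart. A unified view of operator splitting and
interior-point methods. arXiv:2611.31084, 2026.

\bibitem[Robinson(1975)]{robinson}
S. M. Robinson. An application of error bounds for convex programming in a
linear space. \emph{SIAM J. Control}, 13:271--273, 1975.

\bibitem[Samadi and Yousefian(2023)]{samadi}
S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium
seeking and bilevel variational inequalities. arXiv:2307.12511, 2023.

\bibitem[Wu et~al.(2026)]{wu}
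Y. Wu, Q. Luo, and Y. Ouyang. Parameter-free first-order method for constrained
variational inequalities. arXiv:2611.00229, 2026.

\bibitem[Yang et~al.(2023)]{yang}
T. Yang, M. I. Jordan, and T. Chavdarova. Solving constrained variational
inequalities via a first-order interior point-based method. In \emph{ICLR},
2023. arXiv:2206.10575.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lm:feas} and~\ref{lm:mid}: the two distance bounds}

\begin{proof}[Proof of Lemma~\ref{lm:feas}]
We may assume $\eta:=\norm{x-y}>0$. The point
\[
p=\frac{\rho x+\eta x^\circ}{\rho+\eta}
 =\frac{\rho y+\eta\,\big(x^\circ+\rho(x-y)/\eta\big)}{\rho+\eta}
\]
lies in $\cC_{=}$ by the first expression and in $\cC_\le$ by the second. So
$p\in\cC$, and $\norm{x-p}=\frac\eta\rho\norm{p-x^\circ}\le\kappa\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:mid}]
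Let $p$ be the point of $\cC$ nearest to $w$, and let $u=(p+x^\star)/2\in\cC$.
Since $u-x^\star=p-u$,
\[
c\norm{u-x^\star}^\xi\le\ip{F(u)}{p-u}
=\ip{F(u)}{w-u}+\ip{F(u)}{p-w}\le(1+M)\varepsilon .
\]
Finally, $\norm{w-x^\star}\le\varepsilon+2\norm{u-x^\star}$.
\end{proof}

\subsection{Proofs of the rates: Theorems~\ref{thm:monotone} and~\ref{thm:main}}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
For $0\le i<j$, let $w$ be the mean of $x_{i+1},\dots,x_j$. Sum \eqref{eq:step}
over this window and use $\ip{F(u)}{x_k-u}\le\ip{F(x_k)}{x_k-u}$. Also apply
Lemma~\ref{lm:feas} to $w$ and the mean of $y_{i+1},\dots,y_j$, noting that the
differences $x_k-y_k$ sum to $\lambda_j-\lambda_i$. For all $u\in\cC$ we obtain
\begin{align}
(j-i)\ip{F(u)}{w-u}+\frac12\sum_{i<k\le j}\norm{q_k}^2
&\le E_i(u)-E_j(u)+m\sum_{i<k\le j}\nu_k,\label{eq:w1}\\
(j-i)\dist(w,\cC)&\le\kappa\norm{\lambda_j-\lambda_i}.\label{eq:w2}
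\end{align}
As $K\mu_{-1}\le1$, the total barrier weight is
$\sum_k\nu_k\le K\sum_{t\ge0}\mu_t\le\delta/(1-\delta)$.

\medskip\noindent\emph{Step 1: the whole run.}
Take $i=0$ and let $u$ be the point of $\cC$ nearest to $w$. By \eqref{eq:w2},
the first term of \eqref{eq:w1} is at least
$-\kappa M(\norm{\lambda_j}+\norm{\lambda_0})$. Completing the squares gives
\begin{equation}\label{eq:bd}
\sum_{k\le j}\norm{q_k}^2+\norm{y_j-u}^2+(\norm{\lambda_j}-\kappa M)^2
\le\norm{y_0-u}^2+(\norm{\lambda_0}+\kappa M)^2+2m\sum_{k\le j}\nu_k .
\end{equation}
Since $\cC$ is compact, $y_j$, $\lambda_j$ and $\sum_{k\le j}\norm{q_k}^2$ are
all $\cO(1)$, uniformly in $j$.

\medskip\noindent\emph{Step 2: one inner loop.}
Take $i=tK$ and $j=(t+1)K$, so that $w=\hat x_K^{(t)}$. By Step 1, the right
sides of \eqref{eq:w1} and \eqref{eq:w2} are $\cO(1)$, uniformly in $u\in\cC$.
Dividing by $K$ proves item 2.

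\medskip\noindent\emph{Step 3: the last step.}
Keep $j=(t+1)K$. For $tK+2\le k\le j$, steps $k-1$ and $k$ use the same weight,
so convexity of $B$ gives
\[
\ip{a_k}{b_k}=\mu_t\ip{y_k-y_{k-1}}{\nabla B(y_k)-\nabla B(y_{k-1})}\ge0 .
\]
If also $k<j$, then \eqref{eq:op} with $v=x_{k+1}-x_k=q_{k+1}-b_k$ gives
\[
0\le\ip{F(x_{k+1})-F(x_k)}{v}=\ip{a_k-q_{k+1}}{q_{k+1}-b_k}
\le\ip{q_k}{q_{k+1}}-\norm{q_{k+1}}^2 .
\]
Hence $\norm{q_{k+1}}\le\norm{q_k}$. For $K\ge2$, Step 1 now yields
\begin{equation}\label{eq:res}
\norm{a_j}^2+\norm{b_j}^2\le\norm{q_j}^2
\le\frac1{K-1}\sum_{k=tK+2}^{j}\norm{q_k}^2=\cO(1/K).
\end{equation}
For $K=1$, the left side is $\cO(1)$ directly by Step 1. Because the $y_k$ and
$\lambda_k$ are bounded, $E_{j-1}(u)-E_j(u)=\cO(\norm{a_j}+\norm{b_j})$
uniformly in $u\in\cC$. So \eqref{eq:step} at $k=j$ shows that
\[
\max_{u\in\cC}\ip{F(u)}{x_j-u}\le\cG(x_j,\cC)\le\cO(1/\sqrt K)+m\mu_t ,
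\]
where $\mu_t\le1/K$. Lastly, $x_j-y_j=b_j$, and Lemma~\ref{lm:feas} gives
$\dist(x_j,\cC)\le\kappa\norm{b_j}$. This proves item 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Items 1 and 2 follow from Theorem~\ref{thm:monotone} and Lemma~\ref{lm:mid}. The
first claim of item 3 is part of Theorem~\ref{thm:monotone}. For the second, let
$w=\hat x_K^{(t)}$ and $e=\norm{w-x^\star}=\cO(K^{-1/\xi})$. For $u\in\cC$,
\begin{align*}
\ip{F(w)}{w-u}
&=\ip{F(w)-F(x^\star)}{w-u}+\ip{F(x^\star)}{w-x^\star}+\ip{F(x^\star)}{x^\star-u}\\
&\le Le(e+D)+\cO(1/K)+0 ,
\end{align*}
because $w$ is an $\cO(1/K)$-solution and $x^\star$ solves \eqref{eq:cvi}.
\end{proof}

\section{Extension and Discussion}

The proof of the main result is complete. This appendix addresses the
supplementary statements of \citet{yang}, and nothing above depends on it.

\subsection{Parameter-free rates}\label{app:free}

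The next theorem is our counterpart of App.~B.4 of \citet{yang}. Its constants
may also depend on $\mu_{-1}$, but still not on $K$ or $t$.

\begin{thm}[Arbitrary initial weight]\label{thm:free}
Fix any $\mu_{-1}>0$. Then Theorem~\ref{thm:monotone} holds with
$1/\sqrt K+\mu_t$ in place of $1/\sqrt K$, and $1/K+\mu_t$ in place of $1/K$.
Consequently, under Assumption~\ref{asm:growth}, the conclusions of
Theorem~\ref{thm:main} hold whenever $\mu_t\le\beta/K$, that is, whenever
$t+1\ge\log(K\mu_{-1}/\beta)/\log(1/\delta)$.
\end{thm}

\begin{proof}
We replace Step 1 of App.~\ref{app:rates} by two arguments.

\emph{Bounded iterates.} Here we allow any weights $\nu_k\in(0,\mu_{-1}]$.
Suppose that $k\ge2$ and $E_k(x^\circ)>E_{k-1}(x^\circ)$. Maximizing the left
side of \eqref{eq:bar} over the ball about $x^\circ$ gives
$\ip{\lambda_k}{y_k-x^\circ}\ge\rho\norm{\lambda_k}-m\mu_{-1}$.
Lemma~\ref{lm:feas}, applied to $x_k$ and $y_{k-1}$, gives
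$\norm{x_k-x^\circ}\le D+\kappa\norm{q_k}$. Thus \eqref{eq:id} at $u=x^\circ$
and monotonicity imply
\[
\rho\norm{\lambda_k}+\tfrac12\norm{q_k}^2\le m\mu_{-1}+M(D+\kappa\norm{q_k}).
\]
So $q_k$, $\lambda_k$ and $x_k$ are $\cO(1)$. Using \eqref{eq:bar} at step $k$
with $u=y_{k-1}$, and at step $k-1$ with $u=y_k$, we get
$\ip{a_k}{b_k}\ge-2m\mu_{-1}$. Hence $\norm{b_k}^2\le\norm{q_k}^2+4m\mu_{-1}$,
and $y_k=x_k-b_k$ is $\cO(1)$ too. In other words, $E_k(x^\circ)$ can increase
only to a value below a fixed constant. Since $E_1(x^\circ)=\cO(1)$ by
\eqref{eq:bd} with $j=1$, all $y_k$ and $\lambda_k$ are $\cO(1)$.

\emph{Summable residuals.} We average over time shifts, in the spirit of
nonlinear ergodic theory \citep{baillon}. Continue loop $t$ forever at the
weight $\mu_t$, and number its steps $1,2,\dots$. The points
$z_k=y_k+\lambda_k=x_k+\lambda_{k-1}$ remain $\cO(1)$, and $z_k-z_{k-1}=q_k$.
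For $k,l\ge2$, monotonicity of $F$ and $\nabla B$ together with \eqref{eq:op}
gives
\[
0\le\ip{F(x_k)-F(x_l)}{x_k-x_l}+\ip{\lambda_{k-1}-\lambda_{l-1}}{y_{k-1}-y_{l-1}}
=-\ip{q_k-q_l}{z_k-z_l}.
\]
Therefore $\norm{q_k-q_l}^2\le\norm{z_{k-1}-z_{l-1}}^2-\norm{z_k-z_l}^2$. Taking
$l=k+h$ and summing, we find $\sum_{k=2}^K\norm{q_k-q_{k+h}}^2=\cO(1)$,
uniformly in $h\ge1$. The mean of $q_{k+h}$ over $1\le h\le H$ is
$(z_{k+H}-z_k)/H$, which tends to $0$ as $H\to\infty$. Convexity of
$\norm{\cdot}^2$ now gives $\sum_{k=2}^K\norm{q_k}^2=\cO(1)$.

Steps 2 and 3 then apply as before, with the barrier terms $Km\mu_t$ and
$m\mu_t$ kept. The last assertion follows as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Discussion of the original statements}\label{app:discussion}

\noindent\textbf{The weight must shrink with $K$.}
Let $n=\beta=1$, $F\equiv1$ and $\varphi_1(x)=x^2-1$, with no equality
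constraint. Then $x^\star=-1$, and the hypotheses of Theorem 3 of \citet{yang}
hold on $\tilde\cC_s=[-1,1]$. Fix $\mu_{-1}$ and $t$, put $j=(t+1)K$, and let
$K\to\infty$. By App.~\ref{app:free}, \eqref{eq:res} still holds, so
$a_j,b_j\to0$. By \eqref{eq:op}, $2\mu_ty_j/(1-y_j^2)=\lambda_j=-1-a_j\to-1$.
Hence $x_K^{(t)}\to\mu_t-\sqrt{1+\mu_t^2}\ne x^\star$. No single $\mu_{-1}$
therefore works for all $K$ and $t$.

\medskip\noindent\textbf{The two enlargements of $\cC$.}
The original proofs are written out for $\hat\cC_r$, which contains $x_K^{(t)}$
for large $K$. The case of $\tilde\cC_s$ needs a further argument, because
$x_K^{(t)}$ may violate the inequalities. Lemmas~\ref{lm:feas} and~\ref{lm:mid}
supply it.

For their Theorem 3, this is the only nontrivial case. Indeed, if $v\in\ker C$
is a unit vector, then $x^\star\pm\tau v\in\hat\cC_r$ for small $\tau>0$.
Sharpness on $\hat\cC_r$ would give $\pm\ip{F(x^\star\pm\tau v)}{v}\ge c>0$ for
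both signs, contradicting continuity as $\tau\to0$.

\medskip\noindent\textbf{Constants.}
Our constants involve $\kappa$ and $M$. The appendix of \citet{yang} instead
derives, for $\hat\cC_r$, constants in terms of a multiplier $\lambda^\star$.
This multiplier satisfies $F(x^\star)+\lambda^\star\perp\ker C$ and
$\ip{\lambda^\star}{u-x^\star}\le0$ for $u\in\cC_\le$. We do not claim those
particular constants for $\tilde\cC_s$. For $\hat\cC_r$ they follow from the
expansion in \eqref{eq:id}, as we now show.

Take $\beta=1$ and $K\ge2$, and number the steps of loop $t$ from $1$ to $K$. Put
\[
g_k=\ip{F(x_k)-F(x^\star)}{x_k-x^\star}\ge0,\qquad
\Delta_k=\norm{y_k-x^\star}^2+\norm{\lambda_k-\lambda^\star}^2,\qquad
\Delta=\Delta_0 .
\]
Repeating \eqref{eq:id} with $u=x^\star$ and $\lambda_k-\lambda^\star$ in place
of $\lambda_k$, and using \eqref{eq:bar}, gives
\[
g_k-m\mu_t\le-\ip{a_k}{y_k-x^\star}-\ip{\lambda_k-\lambda^\star}{b_k}-\ip{a_k}{b_k}
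=\tfrac12\big(\Delta_{k-1}-\Delta_k-\norm{q_k}^2\big).
\]
If $2mK\mu_t\le\Delta$, summation yields
$2\sum_kg_k+\sum_k\norm{q_k}^2+\Delta_K\le2\Delta$. With the inequalities in
\eqref{eq:res}, we obtain
\[
g_K\le m\mu_t+\sqrt{\Delta_K}\,\norm{q_K}
\le\frac{\Delta}{2K}+\frac{2\Delta}{\sqrt{K-1}}\le\frac{4\Delta}{\sqrt K},
\qquad \frac1K\sum_{k=1}^Kg_k\le\frac\Delta K .
\]
Under star-$\xi$-monotonicity on $\hat\cC_r$, the first bound gives
$c\norm{x_K^{(t)}-x^\star}^\xi\le4\Delta/\sqrt K$ once $x_K^{(t)}\in\hat\cC_r$.
If that condition holds on all of $\cC_{=}$, the second bound and convexity give
$c\norm{\hat x_K^{(t)}-x^\star}^\xi\le\Delta/K$. Both are at least as strong as
the distance bounds in the restatement of their Theorem 2.

\end{document}
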